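# Nonparametric comparison of regression curves — the price of different designs and heteroscedasticity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how far apart in $L^2$ two regression functions on $[0,1]^d$ must be before a test can distinguish them. The functions have Hölder smoothness $s$, their difference has smoothness $\gamma\ge s$, and the errors have bounded fourth moments. The two random designs have unknown densities, which are only assumed to be bounded away from zero and infinity. For homoscedastic errors we determine the exponent of the minimax separation rate for all $s,\gamma$ and $d$. For heteroscedastic errors we determine it if $s\le1$ or $\gamma\ge d/4$, which includes all cases with $d\le4$, and we bound it otherwise.

For all values of the parameters, heteroscedasticity costs a power of the sample size if and only if $\gamma<d/4$. It never does so if the design densities coincide. If $s=\gamma\le1$ and $s<d/4$, then different designs alone and heteroscedasticity alone leave the classical exponent $2s/(4s+d)$ unchanged, but together they reduce it to $4s/(4s+3d)$. The lower bounds rest on a general result which allows a prior to depend locally on the observed design points.

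AMS Classification: Primary 62G10, Secondary 62C20, 62G08

Keywords and Phrases: comparison of regression curves, minimax testing, heteroscedasticity, unknown design, matching, tensor norm

## 1 Introduction

Suppose that two independent samples of total size $N=n_1+n_2$ follow the model

$$Y_{ij}=f_i(X_{ij})+\sigma_i(X_{ij})\varepsilon_{ij},\qquad j=1,\dots,n_i;\quad i=1,2. \tag{1.1}$$

The covariates of the $i$th sample are independent with density $r_i$ on $[0,1]^d$. The errors are i.i.d., independent of the covariates, and have mean 0 and variance 1. None of the functions $f_i,\sigma_i,r_i$ is known. With $\Delta=f_1-f_2$, we consider the hypotheses

$$H_0:\Delta=0\qquad\text{versus}\qquad H_1:\|\Delta\|_2\ge\rho, \tag{1.2}$$

and ask for the smallest $\rho$ at which they can be distinguished.

The literature on the comparison of curves has removed two restrictions in turn. Early tests needed a common design and constant variances [see Hall and Hart (1990), Delgado (1993)]. Kulasekera (1995) admitted different designs, but kept the variances constant. Munk and Dette (1998) and Dette and Neumeyer (2001) dropped both restrictions. Dette and Neumeyer (2000) then showed, for $d=1$ and twice continuously differentiable curves and densities, that a marked empirical process detects alternatives of order $N^{-1/2}$ in any fixed direction. Under these assumptions, the greater generality does not affect the rate.

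These results leave open when the generality has a price, and how large the price is. The benchmark is the one-sample rate $N^{-2\gamma/(4\gamma+d)}$ for a signal of smoothness $\gamma$ [see Ingster (1993), Guerre and Lavergne (2002)]. Xing, Liu, Ma and Zhong (2020) obtained a rate of this form for two smooth curves. Rough nuisance functions are known to slow down the *estimation* of $\Delta$ and of its averages [see Robins, Tchetgen Tchetgen, Li and van der Vaart (2009), Gao and Han (2020), Kennedy, Balakrishnan, Robins and Wasserman (2024), Hou and Li (2026), Liu and Neykov (2026)]. The work closest to ours in method is Aronow and Lopatto (2026), who found the minimax exponent for estimating a constant variance in one sample with a rough design density.

The purpose of this paper is to answer the question for the testing problem (1.2), when the design densities are bounded away from zero and infinity but otherwise arbitrary. Suppose for the moment that both curves have smoothness $s$ and nothing more is known about their difference. If $s\ge d/4$, the one-sample rate is attainable in the general model. If $s<d/4$, the minimax rate is $N^{-a+o(1)}$ with the following exponents $a$.

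| design densities | variances | $s\le1$ | $s>1$ |
|---|---|---|---|
| equal | constant or not | $\dfrac{2s}{4s+d}$ | $\dfrac{2s}{4s+d}$ |
| different | constant | $\dfrac{2s}{4s+d}$ | $\dfrac{s+1}{d+4}$ |
| different | not constant | $\dfrac{4s}{4s+3d}$ | bounds only |

For the last entry we prove that the exponent $2s(s+1)/(4s+d+2ds)$ is attainable, and that the best exponent is strictly smaller than $(s+1)/(d+4)$. Its exact value remains open. Theorem 2.1 also covers differences which are smoother than the curves, up to constant differences.

The table shows that the two generalizations interact. With constant variances, one close pair of observations from different samples carries information about $\Delta^2$. With unknown variance functions, the effect of $\Delta$ on such a pair can be attributed to the noise, and a second pair is needed nearby.

The paper is organized as follows. Section 2 contains the main result and the tests. Section 3 relates them to earlier procedures. Section 4 describes the method for the lower bounds, and Section 5 contains all proofs.

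## 2 Tests based on close pairs and their optimality

Fix $L\ge3$ and $\kappa,\alpha\in(0,1/2)$, and assume that $n_1,n_2\ge\kappa N$. For $0<s<\infty$, let $\mathcal H^s$ be the class of functions on $[0,1]^d$ whose partial derivatives of order at most $\lceil s\rceil-1$ are bounded by $L$, and whose derivatives of order $\lceil s\rceil-1$ are Hölder continuous with exponent $s+1-\lceil s\rceil$ and constant $L$. By convention, $\mathcal H^\infty$ consists of the constants in $[-L,L]$.

For $s\le\gamma\le\infty$, the model $\mathcal M$ is given by (1.1) and

$$f_1,f_2\in\mathcal H^s,\qquad \Delta\in\mathcal H^\gamma,\qquad L^{-1}\le r_i\le L,\qquad \sigma_i^2\le L,\qquad E[\varepsilon_{ij}^4]\le L. \tag{2.1}$$

In the submodel $\mathcal M_{\rm eq}$ we have $r_1=r_2$. In the submodel $\mathcal M_{\rm hom}$, the variances $\sigma_1^2$ and $\sigma_2^2$ are unknown constants.

For a model $\mathcal M'$, let $\rho_N(\mathcal M')$ be the infimum of all $\rho$ for which some possibly randomized test of (1.2) has both error probabilities at most $\alpha$, uniformly over $\mathcal M'$. We say that $\mathcal M'$ *has exponent* $a$ if $\rho_N(\mathcal M')=O(N^{-a})$ and, for every $a'>a$, we have $\rho_N(\mathcal M')\ge N^{-a'}$ for all large $N$. Define

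$$\bar s=s\wedge1,\qquad q=2+\frac d{2\gamma},\qquad a(t)=\min\Big\{\frac1t,\ \frac{s+\bar s}{d+t\bar s}\Big\}. \tag{2.2}$$

Thus $1/q=2\gamma/(4\gamma+d)$ is the one-sample exponent, and $q>4$ if and only if $\gamma<d/4$. The function $a(t)$ is strictly decreasing. It equals $1/t$ if $ts\ge d$, and otherwise lies strictly between $s/d$ and $1/t$.

**Theorem 2.1.** *Let $d\ge1$, $0<s<\infty$ and $s\le\gamma\le\infty$.*

*(i) The models $\mathcal M_{\rm eq}$ and $\mathcal M_{\rm eq}\cap\mathcal M_{\rm hom}$ have exponent $1/q$.*

*(ii) The model $\mathcal M_{\rm hom}$ has exponent $a(q\wedge4)$.*

*(iii) We always have $\rho_N(\mathcal M)=O(N^{-a(q)})$. If $s\le1$ or $\gamma\ge d/4$, then $\mathcal M$ has exponent $a(q)$.*

*(iv) In the remaining case $1<s\le\gamma<d/4$, there is an $a'<a(4)$ such that $\rho_N(\mathcal M)\ge N^{-a'}$ for all large $N$. This inequality also holds for every $a'>2s/(d+qs)$.*

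*In particular, $\rho_N(\mathcal M)/\rho_N(\mathcal M_{\rm hom})$ grows at least like a positive power of $N$ if $\gamma<d/4$, and is $N^{o(1)}$ otherwise.*

We now describe the tests. From each sample take seven disjoint subsamples, whose sizes are independent Poisson variables with mean $\nu=\kappa N/8$. If there are too few observations, accept $H_0$. This has probability tending to 0, so the subsamples may be treated as independent Poisson processes.

Divide $[0,1]^d$ into cubic *cells* of side $h=1/\lceil N^{1/d}\rceil$, and divide each cell into $J^d$ equal subcubes. Fix a set of interior points of the unit cube at which interpolation by polynomials of degree at most $\lceil s\rceil-1$ is uniquely solvable. Surround these points by disjoint balls, so small that the Lagrange polynomials have uniformly bounded coefficients for every choice of one point in each ball. Place scaled copies of the balls in every cell.

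Take one subsample of the first sample and two of the second. The observations in the last of these are called *anchors*. A cell $C$ is *usable* if

- it contains exactly one observation $(X_C,Y_C)$ of the first subsample and exactly one observation $(X_C',Y_C')$ of the second;
- $X_C$ and $X_C'$ lie in the same subcube;
- each of its balls contains exactly one anchor.

For a usable cell, let $\hat P_C$ be the polynomial which interpolates the responses of these anchors, and put

$$Z_C=Y_C-Y_C'-\{\hat P_C(X_C)-\hat P_C(X_C')\}. \tag{2.3}$$

The correction vanishes if $s\le1$. The number of usable cells and the bias of $Z_C$ are governed by

$$M=NJ^{-d},\qquad \beta=N^{-s/d}J^{-\bar s}. \tag{2.4}$$

Let $K=\lceil M^{1/(q\gamma)}\rceil$. Let $\varphi$ be the vector formed by an $L^2$-orthonormal basis of the piecewise polynomials of degree at most $\lceil\gamma\rceil-1$ on $K^d$ equal cubes. For $\gamma=\infty$, take $K=1$ and $\varphi\equiv1$. Our first statistic is

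$$\hat U_N=M^{-2}\langle\hat\theta,\hat\theta'\rangle,\qquad \hat\theta=\sum_{C\text{ usable}}Z_C\,\varphi(X_C), \tag{2.5}$$

where $\hat\theta'$ is an independent copy of $\hat\theta$, computed from other subsamples.

For constant variances we use a second statistic. For $(i,i')\in\{(1,2),(1,1),(2,2)\}$, repeat the construction with the first subsample taken from sample $i$, and with the second subsample and *two* subsamples of anchors taken from sample $i'$. All these subsamples are distinct. A cell is now usable if it is usable for both sets of anchors, and it yields two differences $Z_C$ and $\tilde Z_C$. Let $V_{ii'}$ be the average of $Z_C\tilde Z_C$ over the usable cells, or 0 if there are none, and put

$$\hat V_N=V_{12}-\tfrac12(V_{11}+V_{22}). \tag{2.6}$$

Finally, let $\hat U_N^{\rm eq}$ be defined as in (2.5) with $M=N$, where $\hat\theta$ is replaced by the difference of the sums $\sum Y\varphi(X)$ over one subsample of each sample.

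**Proposition 2.2.** *Assume that $M\to\infty$, and consider*

*(a) the model $\mathcal M$, the statistic $\hat U_N$ and $\omega=\beta+M^{-1/q}$;*

*(b) the model $\mathcal M_{\rm hom}$, the statistic $\hat V_N$ and $\omega=\beta+M^{-1/4}$;*

*(c) the model $\mathcal M_{\rm eq}$, the statistic $\hat U_N^{\rm eq}$ and $\omega=N^{-1/q}$.*

*There are constants $C_1,C_2$, depending only on $d,s,\gamma,L,\kappa,\alpha$, such that in each case the following holds for large $N$. The test which rejects if the statistic exceeds $C_1\omega^2$ has both error probabilities at most $\alpha$ for $\rho=C_2\omega$.*

**Remark 2.3.** The lower bounds use only Gaussian errors, and design densities whose uniform distance from 1 is less than any prescribed constant. Moreover, $\sigma_i^2-1$ tends to 0 in the Hölder norm of order $2s$. The loss caused by heteroscedasticity therefore occurs even if the variance functions are twice as smooth as the curves. On the other hand, the proof does use the absence of smoothness bounds on the densities.

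**Remark 2.4.** In part (i) of Theorem 2.1, and whenever $s\le1$, the upper and lower bounds differ only by a power of $\log N$ [see the end of Section 5.4]. The tests depend on the constants of the model. They serve to establish the rates, and their finite sample calibration is not studied here.

## 3 Some remarks on related tests

By (2.4), the number of pairs whose bias is at most $\rho$ is of order

$$M(\rho)=N\min\{1,(N^{s/d}\rho)^{d/\bar s}\}.$$

The exponent $a(t)$ solves the equation $M(\rho)=\rho^{-t}$. The case $t=q$ corresponds to an optimal one-sample test applied to these pairs, and the case $t=4$ to a comparison of variances.

The case $\gamma=\infty$ concerns local alternatives in one fixed direction, as in Dette and Neumeyer (2000). Theorem 2.1 shows that constant differences of order $N^{-1/2}$ can be detected uniformly over (2.1) if and only if $s\ge d/2$. This threshold agrees with Robins et al. (2009). Below it, the exponent is $2s/(d+2s)$ for $s\le1$ and $(s+1)/(d+2)$ for $s>1$. For $s=2$, the parametric rate thus persists up to $d=4$, and the exponent in higher dimensions is $3/(d+2)$.

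Several ingredients of our tests are known. The use of only the closest pairs appears in Gao and Han (2020) and Shen, Gao, Witten and Han (2020). The correction of a difference on a coarser scale, as in (2.3), is taken from recent work on variance estimation [see Aronow and Lopatto (2026) and the references given there]. For $1<s\le\gamma<d/4$, the square of our rate in $\mathcal M_{\rm hom}$ is their rate for estimating a variance. Differences of variance estimators were used to compare curves by Dette and Neumeyer (2001).

Like the statistic of Munk and Dette (1998), the statistic $\hat U_N$ multiplies two differences, and so uses two nearby observations from each sample. Groups of four observations also occur in tests of conditional independence [see Canonne, Diakonikolas, Kane and Stewart (2018), Neykov, Balakrishnan and Wasserman (2021)]. Our proof shows why they are needed in the model $\mathcal M$. There are priors on the two hypotheses under which an isolated group of three observations has essentially the same distribution.

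## 4 Priors which depend on the design

If $f_2$ could be chosen after the design points are drawn, an alternative could be hidden by interpolation. One would let $f_2$ equal $-\Delta$ at the points of the first sample and 0 at those of the second. A prior cannot do this directly. However, if the design densities are random and depend on the curves, then the conditional law of the curves does depend on the design points.

Dependent priors of this type are used by Robins et al. (2009). The strategy of prescribing many moments of a prior under rough design follows Aronow and Lopatto (2026). The next theorem puts this strategy in a general form, which makes no reference to the responses.

A *labelled point* is a pair $(x,i)\in[0,1]^d\times\{1,2\}$, and the design $z$ is the list of all $N$ labelled points. Let $\Xi$ be a measurable space and let $O\subset[0,1]^d$ be measurable. For a real function $F$ of $\xi\in\Xi$ and of $m$ labelled points in $O$, let $\|F\|_\otimes$ be the infimum of $\sum_np_n$ over all representations

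$$F(\xi,z_1,\dots,z_m)=\sum_{n=1}^\infty p_n\,v_{n0}(\xi)\,v_{n1}(z_1)\cdots v_{nm}(z_m) \tag{4.1}$$

with $p_n\ge0$ and measurable functions $|v_{nj}|\le1$. This is the projective tensor norm [see Varopoulos (1967)]. It dominates the supremum norm, is countably subadditive, and satisfies $\|FF'\|_\otimes\le\|F\|_\otimes\|F'\|_\otimes$.

A *local function of order $D$ on $O$* is a family $F=(F_0,\dots,F_D)$, where $F_m$ depends on $\xi$ and, symmetrically, on $m$ labelled points in $O$. We put $\|F\|_\otimes=\max_m\|F_m\|_\otimes$. If the design has $m\le D$ points in $O$, then $F(\xi,z)$ denotes $F_m$ evaluated at these points.

**Theorem 4.1.** *For all $D,R\in\mathbb N$ and $\eta\in(0,1)$ there is a $c_0>0$ with the following property. Let $\pi$ be a probability measure on $\Xi$. Let $(O_S)$ be a finite family of measurable sets which covers no point more than $R$ times. For each $S$, let $\Lambda_S$ be a local function of order $D$ on $O_S$ with $\|\Lambda_S-1\|_\otimes\le c_0$.*

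*Then, for any $n_1,n_2$, there is a joint law of $\xi\in\Xi$ and two densities with $\|r_i-1\|_\infty\le\eta$ such that the following holds. If the design $z$ is sampled from $r_1,r_2$, then on the event*

$$\mathcal G=\{\text{every }O_S\text{ contains at most }D\text{ design points}\}$$

*the conditional law of $\xi$ given $z$ is proportional to $\prod_S\Lambda_S(\xi,z)\,\pi(d\xi)$.*

We apply this theorem with Gaussian likelihood ratios $\Lambda_S$, and obtain the following bound. Here $\rho$ and $w$ are the amplitude and the length scale of $\Delta$, while $H$ is the length scale of $f_2$. The parameter $T$ bounds the size of the interpolating polynomials. We write $\ell=\log N$. If $\gamma=\infty$, we always take $w=1$ and read $w^\gamma$ as 1.

**Proposition 4.2.** *For every $\epsilon\in(0,1)$ there is an $A\ge2$ with the following property. Let $\rho,H,w\in[N^{-1/\epsilon},1]$ and $T\ge1$ be sequences such that*

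$$\lambda:=NH^d\le N^{-\epsilon},\qquad H\le w,\qquad \ell^A\rho T\le H^s,\qquad \ell^A\rho\le w^\gamma, \tag{4.2}$$

*and put $M_0=N\lambda T^{-d}$.*

*(a) If $\ell^A\rho^4(M_0+M_0^2w^d)\to0$, then $\rho_N(\mathcal M_{\rm hom})\ge\rho/\ell$ for large $N$.*

*(b) If*

$$\ell^A\rho^4\Big(N\sup_{m\ge3}\lambda^mT^{-d(1+1/m)}+M_0^2w^d\Big)\to0,$$

*then $\rho_N(\mathcal M)\ge\rho/\ell$ for large $N$.*

## 5 Proofs

The letters $c$ and $C$ denote positive constants which do not depend on $N$ or on the member of the model.

### 5.1 Proof of Proposition 2.2 and of the upper bounds in Theorem 2.1

Different cells contribute independently. For $x$ in a cell $C$, with subcube $C_x$, the density of $X_C$ on the event that $C$ is usable equals

$$\mu(x)=\nu r_1(x)e^{-\nu\int_Cr_1}\cdot\Big(\nu\int_{C_x}r_2\Big)e^{-\nu\int_Cr_2}\cdot P(\text{one anchor in each ball of }C).$$

Since $\nu h^d$ is bounded away from 0 and $\infty$, we have

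$$cM\le\mu(x)\le CM. \tag{5.1}$$

Given the design, $Z_C$ has a bounded fourth moment and mean $\Delta(X_C)+B_C$, where

$$B_C=(f_2-If_2)(X_C)-(f_2-If_2)(X_C')$$

and $I$ denotes interpolation at the anchors. Let $g$ be the remainder of the Taylor expansion of $f_2$ of degree $\lceil s\rceil-1$ at a corner of the cell. Then $f_2-If_2=g-Ig$. On the cell we have

$$|g|\le Ch^s,\qquad |g(x)-g(x')|\le Ch^{s-\bar s}|x-x'|^{\bar s},\qquad |\nabla Ig|\le Ch^{s-1}.$$

As $|X_C-X_C'|\le Ch/J$, it follows that

$$|B_C|\le C\beta. \tag{5.2}$$

*Part (a).* Let $\theta$ and $\Sigma$ be the mean and the covariance matrix of $\hat\theta$, and let $\Pi$ be the orthogonal projection onto the span of $\varphi$. For a unit vector $u$, independence and (5.1) give

$$u^T\Sigma u\le C\int\langle u,\varphi\rangle^2\mu\le CM.$$

With $\vartheta=|\theta|/M$, we obtain $E[\hat U_N]=\vartheta^2$ and

$$\operatorname{Var}(\hat U_N)=\frac{\operatorname{tr}\Sigma^2+2\theta^T\Sigma\theta}{M^4}\le C\Big(\frac{K^d}{M^2}+\frac{\vartheta^2}M\Big)\le C(\omega^4+\vartheta^2\omega^2). \tag{5.3}$$

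Here we used $K^d/M^2\le CM^{-4/q}$.

By (5.2), $|\theta|=\|\Pi(\mu\Delta+\mu\bar B)\|_2$ for a function $\bar B$ with $|\bar B|\le C\beta$. Hence $\vartheta\le C\omega$ under $H_0$. In general, the inequality $\langle\Pi(\mu\Pi\Delta),\Pi\Delta\rangle\ge cM\|\Pi\Delta\|_2^2$ gives

$$\|\Pi(\mu\Delta)\|_2\ge cM\|\Pi\Delta\|_2-CM\|\Delta-\Pi\Delta\|_2.$$

Taylor's formula yields $\|\Delta-\Pi\Delta\|_2\le CM^{-1/q}$, and therefore $\vartheta\ge c\|\Delta\|_2-C\omega$. The assertion follows from (5.3) and Chebyshev's inequality, if first $C_1$ and then $C_2$ is chosen large enough.

*Part (b).* The two sets of anchors have independent errors. Given the design, the mean of $Z_C\tilde Z_C-\sigma_i^2-\sigma_{i'}^2$ is therefore

$$\{(f_i-f_{i'})(X_C)+B_C\}\{(f_i-f_{i'})(X_C)+\tilde B_C\},$$

and its second moment is bounded. The bounds (5.1) and (5.2) remain valid.

The sum of these variables over the usable cells has variance $O(M)$. Its mean is $O(M\beta^2)$ if $f_i=f_{i'}$, and is at least $cM\|\Delta\|_2^2-CM\beta^2$ if $(i,i')=(1,2)$. The number of usable cells lies in $[cM,CM]$ with probability tending to 1, and the constants $\sigma_i^2$ cancel in (2.6). By Chebyshev's inequality, with probability at least $1-\alpha/2$ we have $|\hat V_N|\le C\omega^2$ under $H_0$, and $\hat V_N\ge c\|\Delta\|_2^2-C\omega^2$ under $H_1$. This proves (b).

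*Part (c).* The formulas for the first two moments of a Poisson sum give $|\theta|=\|\Pi(\nu r_1\Delta)\|_2$ and $u^T\Sigma u\le CN$. The proof of (a) applies with $\mu=\nu r_1$ and $\bar B=0$.

For the upper bounds in Theorem 2.1, let $t\in\{q,4\}$. If $ts\ge d$, take $J=1$. Otherwise take $J=\lceil N^{(a(t)-s/d)/\bar s}\rceil$, so that $M$ is of order $N^{ta(t)}$. In both cases $\beta+M^{-1/t}=O(N^{-a(t)})$. $\square$

### 5.2 Proof of Theorem 4.1

Choose $\eta'\in(0,1)$ with $\{(1+\eta')/(1-\eta')\}^R\le1+\eta$. Call a measurable function $u$ on $O\times\{1,2\}$ *admissible* if $|u-1|\le\eta'$.

**Lemma 5.1.** *There is a constant $C_0=C_0(D,\eta')$ such that every local function $F$ of order $D$ with finite norm can be written as*

$$F_m(\xi,z_1,\dots,z_m)=\sum_np_nv_n(\xi)\prod_{j=1}^mu_n(z_j),\qquad m=0,\dots,D. \tag{5.4}$$

*Here the $u_n$ are admissible, $|v_n|\le1$, $p_n\ge0$ and $\sum_np_n\le C_0\|F\|_\otimes$. None of these depends on $m$.*

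**Proof.** By adding representations, we may assume that only one component $F_m$ is different from 0. Symmetrize a representation (4.1) of $F_m$. For $m\ge1$ and independent random signs $\delta_1,\dots,\delta_m$, we have

$$\sum_{\sigma}\prod_{j=1}^mv_{\sigma(j)}(z_j)=E\Big[\delta_1\cdots\delta_m\prod_{j=1}^m\sum_{l=1}^m\delta_lv_l(z_j)\Big],$$

where $\sigma$ runs over all permutations. It therefore suffices to treat $F_m=v_0(\xi)\prod_{j\le m}v(z_j)$ with $|v_0|,|v|\le1$.

For $m'\le D$, the product $\prod_{j\le m'}\{t_1+t_2v(z_j)\}$ is a homogeneous polynomial of degree $m'$ in $(t_1,t_2)$. Its coefficient of $t_1^0t_2^m$ is $\prod_{j\le m}v(z_j)$ if $m'=m$, and 0 otherwise. On the polynomials of degree at most $D$, this coefficient is a fixed finite linear combination of values at points with $|t_1-1|\le\eta'/2$ and $|t_2|\le\eta'/2$. At such points, the function $t_1+t_2v$ is admissible. $\square$

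**Lemma 5.2.** *Let $c_0=2^{-D-1}/C_0$, and let $\Lambda$ be a local function of order $D$ with $\|\Lambda-1\|_\otimes\le c_0$. There are positive measures $\mu_\xi$ on a countable set of admissible functions, measurable in $\xi$ and of bounded total mass, such that*

$$\int\prod_{j=1}^mu(z_j)\,\mu_\xi(du)=B_m(z_1,\dots,z_m)\,\Lambda_m(\xi,z_1,\dots,z_m),\qquad m=0,\dots,D, \tag{5.5}$$

*where $B_m\ge1$ does not depend on $\xi$.*

**Proof.** Put $B^{(0)}=1$. Given $B^{(k)}$, apply Lemma 5.1 to $B^{(k)}(\Lambda-1)$, and denote the resulting terms by $p_{kn},v_{kn},u_{kn}$. Define

$$B_m^{(k+1)}(z_1,\dots,z_m)=\sum_np_{kn}\prod_{j=1}^mu_{kn}(z_j).$$

This function is nonnegative and does not depend on $\xi$. Moreover,

$$\|B^{(k+1)}\|_\otimes\le2^D\sum_np_{kn}\le\tfrac12\|B^{(k)}\|_\otimes .$$

Hence $B=\sum_{k\ge0}B^{(k)}$ converges, and $\sum_{k,n}p_{kn}<\infty$.

Let $\mu_\xi$ put mass 1 at the constant function 1 and mass $p_{kn}\{1+v_{kn}(\xi)\}\ge0$ at each $u_{kn}$. The left side of (5.5) is then

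$$B^{(0)}+\sum_{k\ge0}\{B^{(k+1)}+B^{(k)}(\Lambda-1)\}=B\Lambda .\qquad\square$$

To prove the theorem, apply Lemma 5.2 to each $\Lambda_S$. This gives measures $\mu_{S,\xi}$ and functions $B_S$. Extend the admissible functions $u_S$ by 1 outside $O_S$, and put

$$u=\prod_Su_S,\qquad I_i=\int u(x,i)\,dx,\qquad r_i=u(\cdot,i)/I_i.$$

The choice of $\eta'$ gives $\|r_i-1\|_\infty\le\eta$. Let the joint law of $\xi$ and the $u_S$ be the normalization of the finite measure

$$I_1^{n_1}I_2^{n_2}\,\pi(d\xi)\prod_S\mu_{S,\xi}(du_S).$$

The factor $I_1^{n_1}I_2^{n_2}$ cancels the normalizing constants in the likelihood of the design. With respect to the product of $\pi$ and Lebesgue measure, the density of $(\xi,z)$ is thus proportional to

$$\prod_S\int\prod_{j:\,x_j\in O_S}u_S(z_j)\,\mu_{S,\xi}(du_S).$$

On $\mathcal G$ this equals $\prod_SB_S(z)\prod_S\Lambda_S(\xi,z)$. The first product does not depend on $\xi$, which proves the theorem. $\square$

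### 5.3 Proof of Proposition 4.2

The errors are standard normal throughout. Fix an integer $D>3+1/\epsilon$ and any $\eta\in(0,1/2]$. We write $x\lesssim y$ if $x\le C\ell^Cy$, where $C$ does not depend on $A$. Note that $T\le N^{1/\epsilon}$. We number the design points $x_1,\dots,x_N$, and put $\iota_j=1$ if $x_j$ belongs to the first sample and $\iota_j=0$ otherwise.

*Step 1: clusters.* Consider the half-open cubes of the lattice $H\mathbb Z^d$. Two cubes *touch* if their closures meet. Let $S$ run through the unions of at most $D$ cubes which meet $[0,1]^d$ and are connected under this relation. Let $O_S$ be the part of $[0,1]^d$ covered by $S$ and the cubes touching it. Every point lies in at most $R=R(d,D)$ of these sets.

For any mixture of designs with densities bounded by 2,

$$P(\mathcal G^c)\le CH^{-d}\lambda^{D+1}=CN\lambda^D\to0. \tag{5.6}$$

Call $S$ a *cluster* if each of its cubes contains a design point and $O_S\setminus S$ contains none. This depends only on the points in $O_S$. On $\mathcal G$ there is no connected set of $D+1$ occupied cubes. Hence every design point lies in exactly one cluster $S$, and lies outside $O_{S'}$ for every other cluster $S'$.

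For each $S$ fix a point $x_S\in S$, and use the local coordinates $y=(x-x_S)/H$. A *polynomial on $S$* is a polynomial of degree at most $D$ in $y$, identified with its vector of coefficients. Choose smooth functions $\chi_S$ on $[0,1]^d$ which equal 1 on $S$, vanish outside $O_S$, and have derivatives of order $k$ bounded by $C_kH^{-k}$.

*Step 2: the random functions.* Choose $\psi\in C_c^\infty((-1,1)^d)$ with $\sum_{k\in\mathbb Z^d}\psi^2(\cdot-k)=1$. Let $\psi_k$ run through those functions $\psi(\cdot/w-k)$ which do not vanish identically on $[0,1]^d$. If $\gamma=\infty$, use the single function $\psi_0=1$ instead. With $b=H^s/\ell^2$, define

$$\Delta=\rho\sum_k\zeta_k\psi_k,\qquad g=b\sum_{S,k}\chi_S\psi_kG_{S,k},\qquad \sigma_i^2=\frac12\vee\Big(1+b^2\sum_S\chi_SW_{S,i}\Big). \tag{5.7}$$

Here $G_{S,k}$ and $W_{S,i}$ are polynomials on $S$, and only indices $k$ with $\chi_S\psi_k\not\equiv0$ are used. Since $H\le w$, their number is bounded for each $S$. In part (a) we omit the $W_{S,i}$ and put $\sigma_i^2=1$.

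Let $\xi$ collect the $\zeta_k$ and all coefficients of these polynomials, and let $\pi_0$ be the standard normal law of $\xi$. The dimension of $\xi$ is polynomial in $N$. Define

$$\Xi=\{\xi:\ |\xi|_\infty\le\ell,\ \|\Delta\|_2\ge\rho/\ell\}.$$

Under $\pi_0$, the variable $\|\Delta\|_2^2/\rho^2$ is a convex combination of independent $\chi_1^2$ variables. Its Laplace transform at $t$ is at most $(1+2t)^{-1/2}$. Markov's inequality with $t=\ell^2/2$ gives $\pi_0(\|\Delta\|_2<\rho/\ell)\le2/\ell$, and therefore $\pi_0(\Xi)\to1$.

On $\Xi$, by (4.2) and the bounded overlap of the summands, the Hölder norms of $g$, $\Delta$ and $\sigma_i^2-1$, of orders $s$, $\gamma$ and $2s$ respectively, tend to 0 uniformly. We put

$$f_1=f_2=g\quad\text{under }H_0,\qquad\qquad f_1=g+\Delta,\quad f_2=g\quad\text{under }H_1. \tag{5.8}$$

For $\xi\in\Xi$ and large $N$, both choices satisfy (2.1).

*Step 3: interpolation on a cluster.* Let $\bar\tau$ be the least integer with $2^{\bar\tau}>T^2$. For two points $x_j,x_l\in O_S$, let $\tau_{jl}$ be the largest $\tau\in\{0,\dots,\bar\tau\}$ for which the cubes of the lattice $2^{-\tau}H\mathbb Z^d$ containing them touch. If there is no such $\tau$, put $\tau_{jl}=0$. Then

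$$|y_j-y_l|\le C2^{-\tau_{jl}},\qquad\text{and}\qquad |y_j-y_l|\ge2^{-\tau_{jl}-1}\quad\text{if }\tau_{jl}<\bar\tau. \tag{5.9}$$

Suppose that $S$ is a cluster with $m+1\le D$ points, listed in some order, and let $\mathcal I$ be their index set. For $j\in I\subset\mathcal I$, put

$$c_j=\prod_{l\in\mathcal I\setminus\{j\}}2^{\tau_{jl}},\qquad L_j^I(y)=\prod_{l\in I\setminus\{j\}}\frac{\langle y-y_l,\,y_j-y_l\rangle}{|y_j-y_l|^2}.$$

The polynomial $L_j^I$ equals 1 at $y_j$ and vanishes at the other points indexed by $I$. We define polynomials $P_S,Q_{S,1},Q_{S,2}$ by the first applicable rule below, and write $e_j=\iota_j-P_S(y_j)$. Polynomials which are not mentioned are 0. In part (a), only rules 1 and 4 are used.

1. If $\max_jc_j\le T$, put $P_S=\sum_{j\in\mathcal I}\iota_jL_j^{\mathcal I}$. We call the cluster *hidden*. This rule covers all clusters with one point.

2. Let $m\le2$. If all points belong to the same sample, let $P_S$ be the common value of $\iota_j$. Otherwise let $*$ be the first point which is the only member of its sample $i$. Let $P_S$ be the common value of $\iota_j$ at the other points, and put $Q_{S,i}=1$.

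3. Let $m\ge3$. Let $*$ be the first index maximizing $c_j$, let $i$ be its sample, and put $I=\mathcal I\setminus\{*\}$. If $c_*\le T^2$ and $c_j2^{-\tau_{j*}}\le T$ for all $j\in I$, put
$$P_S=\sum_{j\in I}\iota_jL_j^I,\qquad Q_{S,i}=e_*^2L_*^{\mathcal I}.$$

4. Otherwise all three polynomials are 0, and we call the cluster *exposed*.

If $S$ is not a cluster, all three polynomials are 0 as well.

Under rules 1 and 3, all $\tau_{jl}$ are smaller than $\bar\tau$, so the denominators are nonzero. Under rule 3, (5.9) gives

$$|L_j^I(y_*)|\le C\prod_{l\in I\setminus\{j\}}2^{\tau_{jl}-\tau_{*l}}=C\,c_j/c_*\le C. \tag{5.10}$$

Thus $|e_j|\le C$ under all rules. In a hidden cluster every $e_j$ vanishes. In every cluster which is not exposed,

$$\text{at most one }e_j\text{ is nonzero, and }Q_{S,i}(y_j)=e_j^2\text{ for each point }j\text{ of sample }i. \tag{5.11}$$

**Lemma 5.3.** *As functions of the at most $D$ labelled points in $O_S$, the coefficients of $P_S$ have tensor norm $\lesssim T$, and those of $Q_{S,i}$ have tensor norm $\lesssim T^2$.*

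**Proof.** Let $n(x)$ be the index of the cube containing $x$ in one of the lattices. For a fixed shift $o$ and independent random signs $\delta_n$, we have

$$I\{n(x)=n(x')+o\}=E[\delta_{n(x)}\delta_{n(x')+o}].$$

This function has norm at most 1. The indicator of touching thus has norm at most $3^d$. Cubes which touch at one level lie in cubes which touch at all coarser levels. Hence each indicator $I\{\tau_{jl}=\tau\}$ has bounded norm.

Next, let $\phi\in C_c^\infty(\mathbb R^d)$ and $0<t\le1$. Expand $\phi(\cdot/t)$ in a Fourier series with a large fixed period. The sum of the absolute values of the coefficients is bounded uniformly in $t$, so $\phi((x-x')/t)$ has bounded norm. We use this with $t=2^{-\tau}H$. By (5.9), on the set $\{\tau_{jl}=\tau\}$ with $\tau<\bar\tau$, the coordinates of

$$y_j-y_l\qquad\text{and}\qquad\frac{y_j-y_l}{|y_j-y_l|^2}$$

agree with functions of norm at most $C2^{-\tau}$ and $C2^\tau$, respectively.

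Let the *type* of a configuration consist of the labels, the cubes of side $H$ containing the points, and all $\tau_{jl}$. There are at most $C(\bar\tau+1)^{D^2}\lesssim1$ types, and the indicator of each has bounded norm. The type determines whether $S$ is a cluster, which rule applies, and the index $*$.

Consider a type for which rule 1 or 3 applies. By submultiplicativity, the coefficients of $L_j^I$ agree there with functions of norm at most $C\prod_{l\in I\setminus\{j\}}2^{\tau_{jl}}$. This is at most $CT$ for the polynomials in $P_S$, and at most $CT^2$ for $L_*^{\mathcal I}$. In the same way, the calculation (5.10) shows that $e_*$ agrees with a function of bounded norm. Under the other rules the polynomials are constant. Summation over the types proves the lemma. $\square$

*Step 4: the priors.* Put $\varrho=\rho/b$. For $z\in\mathcal G$, let $\pi_z$ be the following law of $\xi$. Order the points of each cluster uniformly at random, draw $(\zeta,G^0,W^0)$ from $\pi_0$, and put

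$$G_{S,k}=G^0_{S,k}-\varrho\,\zeta_kP_S,\qquad W_{S,i}=W^0_{S,i}-\varrho^2Q_{S,i}. \tag{5.12}$$

The density of $\pi_z$ with respect to $\pi_0$ is $\prod_S\Lambda_S(\xi,z)$, where $\Lambda_S$ is the average, over the orderings of the points in $O_S$, of

$$\exp\Big[-\sum_k\Big\{\varrho\zeta_k\langle G_{S,k},P_S\rangle+\frac{\varrho^2\zeta_k^2}2|P_S|^2\Big\}-\sum_{i=1}^2\Big\{\varrho^2\langle W_{S,i},Q_{S,i}\rangle+\frac{\varrho^4}2|Q_{S,i}|^2\Big\}\Big].$$

Thus $\Lambda_S$ is a local function of order $D$ on $O_S$.

By (4.2), we have $\varrho T\le\ell^{2-A}$. By Lemma 5.3, with $\xi$ restricted to $\Xi$, the exponent has tensor norm $\lesssim\ell^{2-A}$. Since $\|e^F-1\|_\otimes\le e^{\|F\|_\otimes}-1$, we obtain $\max_S\|\Lambda_S-1\|_\otimes\to0$ if $A$ is large enough. For such $A$, the shifts in (5.12) are also $o(1)$ when $|\zeta|_\infty\le\ell$. Hence $\pi_z(\Xi)\to1$ uniformly in $z\in\mathcal G$.

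Under $H_1$, we use the law of $(\xi,r_1,r_2)$ given by Theorem 4.1 with $\pi=\pi_0(\cdot\mid\Xi)$. Under $H_0$, we give $(r_1,r_2)$ the same marginal law and draw $\xi$ independently from $\pi$. Together with (5.8), this defines priors supported on the null hypothesis and on the alternatives with $\|\Delta\|_2\ge\rho/\ell$.

The design has the same law under both priors. Given $z\in\mathcal G$, the law of $\xi$ is $\pi_0(\cdot\mid\Xi)$ under the first and $\pi_z(\cdot\mid\Xi)$ under the second.

*Step 5: the law of the responses.* We may replace these conditional laws by $\pi_0$ and $\pi_z$, at a cost of $o(1)$ in total variation. By convexity, we may also condition on the orderings and on the same $(G^0,W^0)$ under both hypotheses. At a further cost of $o(1)$, we assume that the coefficients of $G^0$ and $W^0$ are bounded by $\ell$. The truncation at $1/2$ in (5.7) is then inactive for large $N$.

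Let $g^0$ and $\sigma_i^0$ be the functions (5.7) formed from $G^0$ and $W^0$. Under $H_0$, the responses are independent and normal, with means $g^0(x_j)$ and variances $\sigma_i^0(x_j)^2\ge1/2$. Under $H_1$, by (5.12) and Step 1, a point $j$ of sample $i$ in the cluster $S$ has the response

$$Y_j=g^0(x_j)+e_j\Delta(x_j)+\{\sigma_i^0(x_j)^2-\rho^2Q_{S,i}(y_j)\}^{1/2}\varepsilon_j .$$

After integration over $\zeta$, the responses are again jointly normal with the same means. The covariance matrix changes by $\Gamma$, where

$$\Gamma_{jl}=\rho^2e_je_l\sum_k\psi_k(x_j)\psi_k(x_l)-\rho^2I\{j=l\}\,Q_{S,i}(y_j). \tag{5.13}$$

Consider two normal laws with equal means and covariance matrices $\Sigma\succeq\frac12I$ and $\Sigma+\Gamma$. Their total variation distance is at most $4\|\Gamma\|_F$. Indeed, if $\|\Gamma\|_F\le1/4$, the Kullback–Leibler divergence is at most $2\|\Gamma\|_F^2$, and Pinsker's inequality applies. In view of (5.6), it remains to show that $E[\|\Gamma\|_F^2;\mathcal G]\to0$.

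The sum over $k$ in (5.13) is bounded by 1, equals 1 for $j=l$, and vanishes if $|x_j-x_l|_\infty>2w$. By (5.11), the block of $\Gamma$ belonging to a cluster is 0 unless the cluster is exposed. Therefore

$$\|\Gamma\|_F^2\le C\rho^4(N_1+N_2). \tag{5.14}$$

Here $N_1$ is the number of exposed clusters. The number $N_2$ counts the pairs of distinct clusters, neither of them hidden, which contain points at distance at most $2w$ in the maximum norm.

*Step 6: counting.* For $t\ge1$, call a tuple of $m+1\ge2$ design points *$t$-tight* if its diameter is at most $CH$ and it has a spanning tree whose edge lengths, in units of $H$, have product at most $C/t$. The set

$$\Big\{(v_1,\dots,v_m)\in(\mathbb R^d)^m:\ \max_l|v_l|\le C,\ \prod_l|v_l|\le C/t\Big\}$$

has volume at most $Ct^{-d}(1+\log t)^m$. Any $m+1$ design points have a joint density bounded by $2^{m+1}$. Parametrize a tuple by one point and the edge vectors of the tree. For $t\le T^2$, the expected number of $t$-tight tuples of $m+1\le D$ points is then

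$$\lesssim N\lambda^mt^{-d}. \tag{5.15}$$

A cluster which is not hidden has $c_j>T$ for some $j$. By (5.9), the star with centre $j$ shows that the cluster is $T$-tight. Apply the same calculation to two disjoint tuples whose first points are at distance at most $Cw$. This gives

$$E[N_2;\mathcal G]\lesssim N^2w^d(\lambda T^{-d})^2=M_0^2w^d .$$

In part (a), (5.15) gives $E[N_1;\mathcal G]\lesssim M_0$.

In part (b), an exposed cluster has $m\ge3$ and $c_*>T$. If $c_*>T^2$, it is $T^2$-tight. Otherwise $c_j2^{-\tau_{j*}}>T$ for some $j\in I$, so the star on $I$ with centre $j$ has product at most $C/T$. Since $c_*>T$, there is also an $l\in I$ with $2^{\tau_{*l}}>T^{1/m}$. Add the edge from $*$ to $l$ to this star. In both cases the cluster is $T^{1+1/m}$-tight, and hence

$$E[N_1;\mathcal G]\lesssim N\sup_{m\ge3}\lambda^mT^{-d(1+1/m)}.$$

For large $A$, these bounds and (5.14) show that the total variation distance between the two mixtures tends to 0. For large $N$, the sum of the two maximal error probabilities of any test therefore exceeds $2\alpha$. $\square$

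### 5.4 Proof of the lower bounds in Theorem 2.1

Put $\rho=N^{-a}$, and let $\approx$ denote equality up to powers of $\ell$. The factor $1/\ell$ in Proposition 4.2 does not affect the exponents.

*Part (i).* Let $a>1/q$ and $w=(\ell^2\rho)^{1/\gamma}$. Take uniform designs, $f_2=0$ and $\sigma_2^2=1$. Under $H_0$, put $f_1=0$ and $\sigma_1^2=1$. Under $H_1$, put $\sigma_1^2=1-\rho^2$ and $f_1=\Delta$, with $\Delta$ as in (5.7) and $\zeta$ conditioned as in Step 2.

Removing the conditioning costs $o(1)$. Given the design, the two laws are then centred normal. The difference $\Gamma$ of their covariance matrices has zero diagonal, and

$$E\|\Gamma\|_F^2\le C\rho^4N^2w^d\approx(N\rho^q)^2\to0.$$

This proves the lower bound for the smaller model in (i), and hence for both.

For the other parts we apply Proposition 4.2 with $a>s/d$ and $w=\max\{H,(\ell^A\rho)^{1/\gamma}\}$. We use two choices of $H$ and $T$. The *fine* choice is

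$$H=(\ell^A\rho)^{1/s},\qquad T=1,\qquad M_0\approx N^{2-ad/s}. \tag{5.16}$$

The *coarse* choice, for $0<t<ad/s-1$, is

$$H=N^{-(1+t)/d},\qquad T=\frac{H^s}{\ell^A\rho},\qquad M_0\approx N^{1+s-ad+(s-1)t}. \tag{5.17}$$

Both satisfy (4.2) for a sufficiently small $\epsilon$ and large $N$.

*Part (ii).* Let $q'=q\wedge4$. If $q's\ge d$, then $\gamma\ge s\ge d/4$. Hence $a(q')=1/q$, and the bound follows from (i).

Otherwise let $a>a(q')>s/d$. Use (5.16) if $s\le1$, and (5.17) with a small $t$ if $s>1$. In both cases $M_0\rho^{q'}$ is bounded by a negative power of $N$. Since $M_0H^d\le1$ and $2q=4+d/\gamma$, we have, up to powers of $\ell$,

$$\rho^4(M_0+M_0^2w^d)\le2M_0\rho^4+(M_0\rho^q)^2 .$$

Thus Proposition 4.2(a) applies.

*Part (iii) and the second assertion of (iv).* If $\gamma\ge d/4$, the bound follows from (ii). If $\gamma<d/4$, then $qs\le2\gamma+d/2<d$. Let $a>2s/(d+qs)$, which implies $a>s/d$, and use (5.16). Then $w=(\ell^A\rho)^{1/\gamma}$ and

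$$N\sup_{m\ge3}\lambda^m=N\lambda^3=M_0^2H^d\le M_0^2w^d .$$

Moreover, $\rho^4M_0^2w^d\approx(M_0\rho^q)^2$ is bounded by a negative power of $N$. Thus Proposition 4.2(b) applies. For $s\le1$, we have $2s/(d+qs)=a(q)$.

*The first assertion of (iv).* Put

$$a_0=a(4)=\frac{s+1}{d+4},\qquad \delta=a_0d-s=1-4a_0>0 .$$

Use (5.17) with $t<\delta/s$, and first let $a=a_0$. The exponent of $N$ in $\rho^4N\lambda^mT^{-d(1+1/m)}$ is

$$(s-m)t-\frac{\delta-st}m .$$

For $m\ge s+1$, this is at most $-t$. For $m<s+1$, it is at most $st-(\delta-st)/(s+1)$. The exponent of $N$ in $\rho^4M_0^2w^d$ is

$$4a_0+2(s-1)t-\min\{1+t,\ a_0d/\gamma\}.$$

Since $4a_0<1$ and $d/\gamma>4$, we can fix $t>0$ so small that all these exponents lie below one negative number. They are Lipschitz functions of $a$, uniformly in $m$. The condition of Proposition 4.2(b) therefore also holds for some $a<a_0$. Any $a'\in(a,a_0)$ has the required property.

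The last statement of the theorem follows from (ii)–(iv), because $a(q)<a(4)$ if $\gamma<d/4$.

Finally, consider the proof of (i), and those cases of (ii) and (iii) in which (5.16) is used. The same calculations apply with $\rho=N^{-a}\ell^{-B}$, where $a$ is the critical exponent itself and $B$ is a sufficiently large constant. This proves the first statement of Remark 2.4. $\square$
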